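# The Cost of Computing a Matrix Product from a Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured codes for distributed matrix multiplication map the two matrices separately and let the receiver decode the product from the sum of the images. We ask how small this sum can be when the matrices are independent. For real $m\times m$ matrices with bounded densities on the unit cube, sent over the Gaussian multiple-access channel with power $P$, mean squared error $P^{-1+o(1)}$ is attainable with $3m^2/2$ channel uses per product. No code of any blocklength attains it with fewer than $(3m^2-m)/2$. For uniform square matrices over the integers modulo an even power of a prime, the minimum is $(3/2+o(1))m^2$ symbols. The same lower bound holds over every finite field, where we achieve $(7/4+o(1))m^2$. Among codes given by rational identities, we determine the optimum for $l\times m$ by $m\times l$ products over every field, to within $O(m)$ symbols.

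## I. Introduction

Addition is the operation that distributed systems obtain most cheaply. A shared wireless channel adds the transmitted signals, and linear codes preserve sums through compression [3] and error correction [4]. A standard way to compute a nonlinear function is therefore to write it as $\phi(g_1(\mathbf A)+g_2(\mathbf B))$, with each $g_i$ evaluated at one source. The entropy of the sum then sets the communication cost.

Malak [1], [2] has developed this method for matrix multiplication. An inner product of length $m$ can be read from a sum of $m+1$ symbols, about half of the $2m$ input symbols, and symmetric products admit a similar construction. General products fare much worse. For independent uniform $m\times m$ matrices, the sum in [1, Proposition 5] has entropy at least $2m^2-m$, while the cut-set bound asks only for about $m^2$. This leaves a factor of two undecided.

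We close this gap, to first order in $m$, over the reals and over rings such as the 32-bit integers. The answer is $3m^2/2$, so neither end of the range is correct. Our contributions are the following.

- For the product of independent uniform elements of a finite group, we prove a converse that exceeds the cut-set bound by the mean logarithmic dimension of an irreducible representation (Proposition 1).
- For independent uniform $l\times m$ and $m\times l$ matrices with $l\ge m$, we show that arbitrary block mappings need $2ml-m^2/2-O(m\ln m)$ symbols over $\mathbb F_q$ and over $\mathbb Z_{Q^2}$, where $Q$ is a prime power. Over $\mathbb Z_{Q^2}$ we achieve $2ml-m^2/2+m$ (Proposition 2).
- For mappings given by rational identities, the class used for matrix products in [1], we show that the optimum over every field is $2ml-\min\{ml/2,\,m^2/4\}+O(m)$ for all $l$ (Proposition 3).
- For independent real square matrices with bounded densities on the unit cube, we determine the optimal distortion exponent over the Gaussian multiple-access channel to within a factor $1-1/(3m)$ (Proposition 4).

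**Connections to the state of the art.** Körner and Marton [3] introduced linear coding of sums, and Ahlswede and Han [6] combined it with ordinary messages. Our schemes use the same two layers. Krithivasan and Pradhan [5] embed general functions in abelian groups, and Proposition 2 bounds the size of every such embedding of matrix multiplication. The inner product identity of [1] is the one underlying Winograd's algorithm [7]. The converses in [2] concern sources with separate links to the receiver, on which signals are not added.

Nazer and Gastpar [4] found the capacity for computing linear functions over linear channels, and nomographic representations extend their approach to other functions [8]. For most functions, separation is essentially optimal [9], but that result does not decide any given structured function. Recent work treats sums demanded by two receivers [10] and limits of continuous encoders [11]. Sharp results for matrix multiplication are known for quantization [12] and interactive information complexity [13], again without superposition. We know of no earlier converse for matrix multiplication over an additive channel that improves on the cut-set bound.

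Several of our tools come from other areas. The convolution estimate in Proposition 1 is the quasirandomness inequality of Gowers [14] and of Babai, Nikolov and Pyber [15]. Moore and Russell [16] use representation dimensions to limit approximate homomorphisms. Differentiating a protocol goes back to Abelson [17], and commutators give lower bounds for tensor rank in Strassen's work [18]. The real converse uses wave packets in the sense of [20].

**Notation.** We transpose the first matrix of [1], so the product is $\mathbf D=\mathbf A\mathbf B$ with $\mathbf A$ of size $l\times m$ and $\mathbf B$ of size $m\times l$. We write $\mathbf A^n=(\mathbf A_1,\dots,\mathbf A_n)$ for $n$ independent and identically distributed (i.i.d.) copies. For matrices over a finite ring $R$, entropies and $\log$ are in base $|R|$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$ norm, floors act entrywise, and $e(t)=\exp(2\pi it)$. Throughout, $m\ge2$ and
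$$k(m,l)=\min\{\,l\lfloor m/2\rfloor,\ \lfloor m^2/4\rfloor\,\}.$$

## II. System Model and Main Results

Let $R$ be a finite commutative ring, and let $\mathbf A\in R^{l\times m}$ and $\mathbf B\in R^{m\times l}$ be independent and uniform. An *additive code* of length $n$ consists of a finite abelian group $G$, two arbitrary maps $g_1,g_2$ into $G$, and a decoder $\phi$. The decoder observes only
$$Z=g_1(\mathbf A^n)+g_2(\mathbf B^n).$$
Let $T_R(m,l)$ be the infimum of $\limsup_n H(Z)/n$ over all sequences of additive codes with $\mathbb P(\phi(Z)\ne\mathbf D^n)\to0$. The group may depend on $n$, and the maps may mix all $n$ realizations.

A lower bound on $T_R$ limits every code for a noiseless finite adder channel, because the channel output is such a $Z$. It also bounds the size of any abelian group in which the product can be represented exactly. The Körner–Marton sum rates of [1] have the form $2H(Z)$ with $n=1$.

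### A. Distributed Computation of Products in a Finite Group

Let $\Gamma$ be a finite group whose irreducible complex representations $\rho$ have dimensions $d_\rho$. The weights $d_\rho^2/|\Gamma|$ form the Plancherel distribution. Define
$$\lambda(\Gamma)=\sum_\rho \frac{d_\rho^2}{|\Gamma|}\log d_\rho .$$

**Proposition 1. (A converse for group products.)** *Let $X^n$ and $Y^n$ be independent and uniform on $\Gamma^n$. Every additive code that recovers $(X_tY_t)_{t\le n}$ with error probability at most $\epsilon$ satisfies*
$$H(Z)\ge(1-\epsilon)\,n\big(\log|\Gamma|+\lambda(\Gamma)\big)-o(n),$$
*where the $o(n)$ term depends only on $\Gamma$ and the base of the logarithm.*

*Proof.* See Appendix A. ∎

The term $\log|\Gamma|$ is the cut-set bound. The excess $\lambda(\Gamma)$ is positive exactly when $\Gamma$ is nonabelian.

### B. Distributed Computation of Matrix Products over Finite Rings

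**Proposition 2. (Arbitrary source mappings.)** *Let $q$ and $Q$ be prime powers. The implied constants below are absolute.*

*(a) If $R=\mathbb F_q$ or $R=\mathbb Z_{Q^2}$, and $l\ge m$, then*
$$T_R(m,l)\ \ge\ H(\mathbf D)+\frac{m^2}2-O(m\ln m)\ \ge\ 2ml-\frac{m^2}{2}-O(m\ln m).$$

*(b) If $R=\mathbb Z_{Q^2}$ and $l\ge m$, then $T_R(m,l)\le 2ml-m^2/2+m$.*

*(c) If $R=\mathbb F_q$, then $T_R(m,l)\le 2ml-k(m,l)+m+2$ for every $l$.*

*Proof.* The converse finds a group product inside $\mathbf A\mathbf B$ and applies Proposition 1. The schemes use abelian groups of basis changes $(\mathbf A,\mathbf B)\mapsto(\mathbf A g,g^{-1}\mathbf B)$. The details are in Appendix B. ∎

In particular, for square matrices over $\mathbb Z_4$ or $\mathbb Z_{2^{32}}$,
$$T_R(m,m)=\big(\tfrac32+o(1)\big)m^2 .$$

Part (a) also bears on the aim in [1] of keeping the sources from the receiver. Under its hypotheses, the sum of any two deterministic mappings that reveals the product also reveals at least $m^2/2-O(m\ln m)$ further symbols per realization.

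We next consider $l\ll m$. Let $m$ be even, and let $\Pi$ be the permutation matrix that exchanges the two halves of $\mathbb F_q^m$. The scheme for symmetric products in [1, Proposition 3] delivers $\mathbf A^\intercal+\Pi\mathbf B$ together with the product, in $ml+l^2$ symbols. No choice of nonlinear mappings does the same for general products.

**Corollary 1.** *Let $R=\mathbb F_q$ and let $m$ be even. Define $T^+$ like $T_R(m,l)$, but require the receiver to recover both $\mathbf A\mathbf B$ and $\mathbf A^\intercal+\Pi\mathbf B$. Then*
$$\tfrac32ml-m\ \le\ T^+\ \le\ \tfrac32ml+l^2 .$$

*Proof.* See Appendix C. ∎

These bounds agree to first order when $1\ll l\ll m$. The upper bound is an Ahlswede–Han variant of the identity in [1], of the kind developed in [2]. Our contribution here is the converse.

### C. Distributed Computation with Rational Mappings

A *rational code* of length $n$ and dimension $N$ over a field $\mathbb F$ consists of rational maps $g_1,g_2$ with $N$ coordinates each and a rational map $\phi$, such that
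$$\phi\big(g_1(\mathbf A^n)+g_2(\mathbf B^n)\big)=(\mathbf A_t\mathbf B_t)_{t\le n}\tag{1}$$
is a well-defined identity of rational functions in the matrix entries. The degrees are unrestricted. Over a finite field, (1) is stronger than equality at every point.

**Proposition 3. (Optimal rational mappings.)** *Over every field and for every $l$, there is a rational code with $n=1$ and $N=2ml-k(m,l)$. Conversely, every rational code satisfies*
$$\frac Nn\ \ge\ 2ml-\min\Big\{\frac{ml}2,\frac{m^2}4\Big\}-2m .$$
*If $l\ge m$, it satisfies $N/n\ge 2ml-k(m,l)-1$.*

*Proof.* Differentiating (1) twice shows that the directions hidden by the sum obey a commutation rule. For $l\ge m$ we apply Schur's theorem on commuting matrices, and for $l<m$ we prove a rectangular analogue. See Appendix D. ∎

Up to $O(m)$, the optimal dimension is thus $3ml/2$ for $l\le m/2$ and $7m^2/4$ for $l=m$. The converse also holds over $\mathbb R$ for twice continuously differentiable maps that satisfy (1) on a nonempty open set.

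### D. Distributed Computation of Real Square Matrices

Let $\mathbf A$ and $\mathbf B$ be independent, with bounded densities supported in $[0,1]^{m\times m}$. Arbitrary measurable encoders map $\mathbf A^n$ and $\mathbf B^n$ to $x_1,x_2\in\mathbb R^N$, subject to $\mathbb E\|x_i\|^2\le NP$. The receiver observes
$$Y=x_1+x_2+W,\qquad W\sim\mathcal N(0,I_N),$$
and outputs $\hat{\mathbf D}^n$. Let $\Delta(\kappa,P)$ be the infimum of
$$\frac1n\sum_{t=1}^n\mathbb E\|\mathbf A_t\mathbf B_t-\hat{\mathbf D}_t\|^2$$
over all $n$ and all codes with $N\le\kappa n$.

**Proposition 4. (The distortion exponent.)** *Fix $m$, $\kappa>0$ and the two densities. There is $c>0$ such that*
$$\Delta(\kappa,P)\ge c\,(1+P)^{-2\kappa/(3m^2-m)}\qquad\text{for all }P\ge0 .$$
*Moreover,*
$$\Delta(\kappa,P)\le P^{-2\kappa/(3m^2)+o(1)}\qquad\text{as }P\to\infty .$$

*Proof.* See Appendix E. ∎

Hence distortion $P^{-1+o(1)}$ is attainable at $\kappa=3m^2/2$ and requires $\kappa\ge(3m^2-m)/2$.

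The scheme is short to describe. Each source first sends the leading half of its digits, $\mathbf A_0$ or $\mathbf B_0$. This takes $m^2$ channel uses in total. Write $\mathbf A=\mathbf A_0(I+u)$ and $\mathbf B=(I+v)\mathbf B_0$. The term containing $uv$ is of the order of the permitted error, so
$$\mathbf A\mathbf B\approx\mathbf A_0(I+u+v)\mathbf B_0 .$$
The channel computes $u+v$ in a further $m^2/2$ uses. These encoders are discontinuous. By the remark after Proposition 3, a smooth exact representation needs at least $7m^2/4-1$ real sums.

**Discussion.** For square matrices over the reals and over $\mathbb Z_{Q^2}$, additive coding saves one quarter of the cost of sending both matrices, and to first order no more. Over $\mathbb F_q$ we have not determined the constant for arbitrary mappings. It lies between $3/2$ and $7/4$, and an improvement on $7/4$ cannot come from a rational identity. For $l<m$, our matching converses require rational mappings or the additional demand of Corollary 1. We have not addressed the rate region for correlated sources.

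## Appendix

### A. Proof of Proposition 1

We first prove a bound for one pair $X,Y$ of independent uniform elements of $\Gamma$. Fix $\mathcal S\subseteq G$ and $d>0$, and let $\eta$ be the Plancherel probability that $d_\rho<d$. We claim that
$$\mathbb P\big(\phi(Z)=XY,\ Z\in\mathcal S\big)\le\eta+\sqrt{\frac{|\mathcal S|}{|\Gamma|\,d}} .\tag{2}$$

Put $\mu_z(\gamma)=\mathbb P(Z=z,\,XY=\gamma)$. Let $\mathcal P$ be the orthogonal projection of $\ell^2(\Gamma)$ onto the isotypic components with $d_\rho\ge d$. Its complement is convolution with
$$\frac1{|\Gamma|}\sum_{d_\rho<d}d_\rho\operatorname{tr}\rho,$$
a function bounded by $\eta$ in absolute value. Therefore $|(\mu_z-\mathcal P\mu_z)(\gamma)|\le\eta\,\mathbb P(Z=z)$ for every $\gamma$. By Cauchy–Schwarz,
$$\sum_{z\in\mathcal S}\mu_z(\phi(z))\le\eta+|\mathcal S|^{1/2}\Big(\sum_{z\in G}\|\mathcal P\mu_z\|^2\Big)^{1/2}.\tag{3}$$

We now use the additive form of $Z$. For each character $\xi$ of $G$,
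$$\sum_z\xi(z)\mu_z=a*b,\qquad a(x)=\frac{\xi(g_1(x))}{|\Gamma|},\quad b(y)=\frac{\xi(g_2(y))}{|\Gamma|}.$$
Write $\hat a(\rho)=\sum_xa(x)\rho(x)$, with $\rho$ unitary. Plancherel's identity on $\Gamma$ gives $\sum_\rho d_\rho\|\hat a(\rho)\|^2=1$, and likewise for $b$. Thus $\|\hat a(\rho)\|^2\le1/d$ when $d_\rho\ge d$, and
$$\|\mathcal P(a*b)\|^2=\frac1{|\Gamma|}\sum_{d_\rho\ge d}d_\rho\|\hat a(\rho)\hat b(\rho)\|^2\le\frac1{|\Gamma|\,d}.$$
By Parseval's identity on $G$, the last sum in (3) is the average of this quantity over $\xi$. This proves (2).

Take logarithms in base 2, assume $\Gamma$ is nontrivial, and put $c=\log|\Gamma|+\lambda(\Gamma)$. For $0<\delta<c/2$, apply (2) to $\Gamma^n$ with
$$d=2^{n(\lambda(\Gamma)-\delta)},\qquad \mathcal S=\{z:\mathbb P(Z=z)\ge2^{-n(c-2\delta)}\}.$$
The Plancherel distribution of $\Gamma^n$ is a product, and dimensions multiply. By the law of large numbers, $\eta=\eta_n\to0$. Since $|\mathcal S|\le2^{n(c-2\delta)}$, we obtain $\mathbb P(Z\in\mathcal S)\le\epsilon+\eta_n+2^{-n\delta/2}$. Hence
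$$H(Z)\ge n(c-2\delta)\big(1-\epsilon-\eta_n-2^{-n\delta/2}\big).$$
Letting $\delta\to0$ slowly with $n$ completes the proof.

### B. Proof of Proposition 2

Both rings are local, and *rank* will mean rank over the residue field. A matrix of rank $r$ has an invertible $r\times r$ submatrix. Its row and column spans therefore contain at least $|R|^r$ elements, and a matrix of full rank has a one-sided inverse.

For a uniform $i\times j$ matrix with $j\le i$, the expected number of nonzero kernel vectors over the residue field is at most $2^{j-i}$. Markov's and Jensen's inequalities give
$$\mathbb P(\operatorname{rank}<j)\le2^{j-i},\qquad \mathbb E[\,j-\operatorname{rank}\,]\le1.\tag{4}$$
We also use that a uniform square matrix is invertible with probability at least $1/4$.

**Representation dimensions.** We show that $\Gamma=\mathrm{GL}_r(R)$ satisfies
$$\lambda(\Gamma)\ge(r^2-3r-2)/2.\tag{5}$$

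Let $R=\mathbb F_q$. The entropy of the Plancherel distribution equals $\log|\Gamma|-2\lambda(\Gamma)$, and is at most the logarithm of the number of conjugacy classes. A class is specified by monic invariant factors whose degrees sum to $r$, so there are at most $2^rq^r\le q^{2r}$ classes. Since $\log|\Gamma|\ge r^2-2$, (5) follows.

Let $R=\mathbb Z_{Q^2}$. The matrices $I+QC$ form an abelian normal subgroup. Its characters are $I+QC\mapsto e(\operatorname{tr}(XC)/Q)$ for $X\in\mathbb Z_Q^{r\times r}$, and $\Gamma$ permutes them by conjugating $X$. The characters occurring in a representation $\rho$ form an invariant set. So $d_\rho$ is at least the orbit size of any of them.

Draw $\rho$ from the Plancherel distribution, and then draw one of these characters with probability proportional to its multiplicity in $\rho$. The resulting $X$ is uniform, because all characters occur equally often in the regular representation. Consequently,
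$$\lambda(\Gamma)\ge\log|\mathrm{GL}_r(\mathbb Z_Q)|-\mathbb E\log\big|\{C\in\mathbb Z_Q^{r\times r}:CX=XC\}\big|.$$

Let $j$ be the codimension, over the residue field, of the span of $e_1,Xe_1,X^2e_1,\dots$ As long as these vectors are independent, the next one is conditionally uniform. Each value $j\ge1$ thus has probability at most $2^{-j}$, so $\mathbb Ej\le2$. The first $r-j$ of these vectors extend to a basis of $\mathbb Z_Q^r$. A matrix commuting with $X$ is determined by its values on $e_1$ and on the $j$ added vectors, so there are at most $Q^{r(1+j)}$ such matrices. As $\log Q=1/2$, this proves (5).

**Reduction to a group.** Put $s=\lceil\log_2m\rceil$, $r=m-s$ and $\Gamma=\mathrm{GL}_r(R)$. Let $\Gamma$ act on the first $r$ columns of $\mathbf A$ from the right, and on the first $r$ rows of $\mathbf B$ from the left. Call $(\mathbf A,\mathbf B)$ *good* if both blocks have rank $r$. This property depends only on the two orbits. By (4), its probability $\pi$ is at least $1-2/m$.

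Let $\Theta$ be the pair of orbits when $(\mathbf A,\mathbf B)$ is good, and the pair $(\mathbf A,\mathbf B)$ itself otherwise. Given a good value of $\Theta$, fix orbit representatives $\bar{\mathbf A},\bar{\mathbf B}$. Then
$$\mathbf A=\bar{\mathbf A}\operatorname{diag}(X,I_s),\qquad \mathbf B=\operatorname{diag}(Y,I_s)\bar{\mathbf B},$$
where $X,Y$ are independent and uniform on $\Gamma$. The one-sided inverses of the two blocks show that $\mathbf D$ is an injective function of $XY$. In particular, $H(\mathbf D\mid\Theta)=\pi\log|\Gamma|$.

Given $\Theta^n$, a code for $\mathbf D^n$ is an additive code for the group products at the good indices. Apply Proposition 1 conditionally and average. Since the error probability vanishes,
$$H(Z\mid\Theta^n)\ge n\pi\big(\log|\Gamma|+\lambda(\Gamma)\big)-o(n).$$
Fano's inequality gives
$$I(Z;\Theta^n)\ge I(\mathbf D^n;\Theta^n)-o(n)=n\big(H(\mathbf D)-\pi\log|\Gamma|\big)-o(n).$$
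Adding these bounds yields $T_R\ge H(\mathbf D)+\pi\lambda(\Gamma)$. By (5), $\pi\lambda(\Gamma)\ge m^2/2-O(m\ln m)$.

**Entropy of the product.** Let $\mathbf A'$ consist of the first $m$ rows of $\mathbf A$, and $\mathbf A''$ of the rest. By the chain rule and (4),
$$H(\mathbf D)\ge H(\mathbf A'\mathbf B\mid\mathbf A')+H(\mathbf A''\mathbf B\mid\mathbf A',\mathbf B)\ge(2l-m)(m-1).$$
For $l\le2m$ this is $2ml-m^2-O(m)$.

If $\mathbf A$ and $\mathbf B$ have rank $m$, then so does $\mathbf D$, and its factorizations are exactly the pairs $(\mathbf Ag,g^{-1}\mathbf B)$ with $g\in\mathrm{GL}_m(R)$. For $l>2m$, (4) therefore gives
$$H(\mathbf A,\mathbf B\mid\mathbf D)\le m^2+4ml\,2^{m-l}=m^2+O(m).$$
In both cases $H(\mathbf D)\ge2ml-m^2-O(m)$, which proves (a).

**Encoding.** Let $\mathcal C$ be an additive group of $m\times m$ matrices with $CC'=0$ for all $C,C'\in\mathcal C$. Then $I+\mathcal C$ is a multiplicative group isomorphic to $\mathcal C$. Fix representatives of its orbits, acting on $\mathbf A$ from the right and on $\mathbf B$ from the left. The sources write
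$$\mathbf A=\bar{\mathbf A}(I+C_1),\qquad\mathbf B=(I+C_2)\bar{\mathbf B},$$
and use $g_1=(\bar{\mathbf A},0,C_1)$ and $g_2=(0,\bar{\mathbf B},C_2)$.

**Decoding.** The receiver computes, without error,
$$\mathbf A\mathbf B=\bar{\mathbf A}(I+C_1+C_2)\bar{\mathbf B}.\tag{6}$$
We have $H(Z)\le H(\bar{\mathbf A})+H(\bar{\mathbf B})+\log|\mathcal C|$. The orbit–stabilizer formula turns this into
$$H(Z)\le2ml-\log|\mathcal C|+\mathbb E\log|\{C\in\mathcal C:\mathbf AC=0\}|+\mathbb E\log|\{C\in\mathcal C:C\mathbf B=0\}|.\tag{7}$$

For (b), take $\mathcal C=QR^{m\times m}$, so $\log|\mathcal C|=m^2/2$. The first stabilizer in (7) has at most $Q^{m(m-\operatorname{rank}\mathbf A)}$ elements, and similarly for the second. By (4), each expectation is at most $m/2$.

For (c), put $a=\lfloor m/2\rfloor$, $b=\lceil m/2\rceil$ and $k=k(m,l)$. Note that $k=a\min\{l,b\}\le b\min\{l,a\}$. Let $\mathcal V$ be the space of matrices supported on the upper right $a\times b$ block, so all products within $\mathcal V$ vanish. Let $r_A$ be the rank of the first $a$ columns of $\mathbf A$, and $r_B$ the rank of the last $b$ rows of $\mathbf B$. The subspaces
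$$\mathcal K_A=\{C\in\mathcal V:\mathbf AC=0\},\qquad\mathcal K_B=\{C\in\mathcal V:C\mathbf B=0\}\tag{8}$$
have codimensions $br_A$ and $ar_B$ in $\mathcal V$.

Choose $\mathcal C\subseteq\mathcal V$ uniformly among the subspaces of dimension $k$. Its intersection with a fixed subspace of codimension $c$ has expected size at most $1+q^{k-c}$, and hence expected logarithmic size at most $1+(k-c)^+$. By (4), the two expectations in (7) average to at most $1+b$ and $1+a$. Some $\mathcal C$ therefore achieves (c).

### C. Proof of Corollary 1

Put $x=\mathbf A^\intercal$ and $y=\Pi\mathbf B$. The receiver wants $x+y$ and $x^\intercal\Pi y$.

**Achievability.** Split $x$ and $y$ into upper and lower halves, and let $s=x_1+y_1$. Then
$$x^\intercal\Pi y=s^\intercal y_2+x_2^\intercal s-(x_2^\intercal x_1+y_1^\intercal y_2).$$
The tuple $(s,\ x_2,\ y_2,\ x_2^\intercal x_1+y_1^\intercal y_2)$ is a sum of local terms, has $3ml/2+l^2$ symbols, and determines both demands.

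**Converse.** Let $\Gamma=\mathbb F_q^{m\times l}\times\mathbb F_q^{l\times l}$, with product
$$(x,c)(y,c')=(x+y,\ c+c'+x^\intercal\Pi y).$$
Appending $c+c'$ to a code for the two demands gives a code for $\Gamma$. Proposition 1 yields $T^++l^2\ge ml+l^2+\lambda(\Gamma)$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. In an irreducible representation $\rho$, the central element $(0,c)$ acts as $\chi(\operatorname{tr}Jc)$ for some $J$. Under the Plancherel distribution, $J$ is uniform. The operators $\rho(x,0)$ and $\rho(y,0)$ commute up to the factor
$$\chi\big(\operatorname{tr}((J-J^\intercal)x^\intercal\Pi y)\big).$$
The trace of $\rho(x,c)$ therefore vanishes unless $x$ lies in the radical of this form, in which case the operator is scalar. Since $\sum_\gamma|\operatorname{tr}\rho(\gamma)|^2=|\Gamma|$, we get $d_\rho^2=q^{m\operatorname{rank}(J-J^\intercal)}$.

The matrix $J-J^\intercal$ is uniform alternating. Its expected kernel size is at most $1+q$, so its expected rank is at least $l-2$. Thus $\lambda(\Gamma)\ge m(l-2)/2$, as required.

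### D. Proof of Proposition 3

**Achievability.** Use the space $\mathcal V$ of Appendix B over $\mathbb F$. For one pair of matrices with $r_A$ and $r_B$ maximal, both spaces in (8) have codimension at least $k=k(m,l)$. Two subspaces of equal dimension have a common complement over any field. Hence some $k$-dimensional $\mathcal C\subseteq\mathcal V$ meets both spaces trivially.

There are then $k$ entries of $\mathbf AC$ that determine $C\in\mathcal C$ for this $\mathbf A$, and therefore for generic $\mathbf A$. By Cramer's rule, a rational function $C_1(\mathbf A)$ with values in $\mathcal C$ makes those $k$ entries of $\bar{\mathbf A}=\mathbf A(I-C_1)$ vanish. Define $\bar{\mathbf B}=(I-C_2)\mathbf B$ in the same way. Identity (6) now uses $2(ml-k)+k$ coordinates.

**Converse.** Schur's theorem states that a linear space of pairwise commuting $m\times m$ matrices over a field has dimension at most $\lfloor m^2/4\rfloor+1$ [19]. We need the following extension.

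**Lemma.** *Let $K$ be an infinite field. Let $\Lambda\subseteq K^{l\times m}\times K^{m\times l}$ be a subspace such that*
$$uv'=u'v\quad\text{for all }(u,v),(u',v')\in\Lambda.\tag{9}$$
*Assume that $\Lambda$ contains a pair $(A,B)$ with $\operatorname{rank}AB=\min\{l,m\}$. Let $\alpha,\beta$ be the dimensions of the two projections of $\Lambda$. If $l\ge m$, then $\alpha,\beta\le\lfloor m^2/4\rfloor+1$. If $l<m$, then*
$$\alpha+\beta\le\min\{ml+m,\ m^2/2+4m\}.$$

*Proof.* Suppose $l\ge m$. Then $A$ has a left inverse and $B$ has a right inverse. The relation $uB=Av$ gives $(u,v)=(AC,CB)$ for a unique matrix $C$. By (9) these matrices commute, and Schur's theorem applies.

Suppose $l<m$, and put $j=m-l$. After changes of basis, $A=(I_l\ \ 0)$ and $B=\binom{I_l}{0}$. Every element of $\Lambda$ then has the form
$$u=(C\ \ U),\qquad v=\binom CV,$$
with the same $l\times l$ block $C$. For a row vector $a$ and a column vector $b$ of length $l$, define
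$$\rho=\dim\{au\},\quad\rho_2=\dim\{aU\},\quad\sigma=\dim\{vb\},\quad\sigma_2=\dim\{Vb\},$$
where the sets range over $\Lambda$. Since $K$ is infinite, we can choose $a,b$ so that all four dimensions are maximal. By (9),
$$au=0\ \Rightarrow\ (au')v=0\ \text{ for all }u',\qquad vb=0\ \Rightarrow\ u(v'b)=0\ \text{ for all }v'.\tag{10}$$

The first implication gives $\beta\le\rho+l(m-\rho)$. Maximality gives $\alpha\le l\rho$. Thus $\alpha+\beta\le ml+m$.

For the other bound, let $\Lambda'\subseteq\Lambda$ be defined by $au=0$ and $vb=0$. Its codimension is at most $2m$. Let $\mathcal E$ be the space of $w\in K^l$ such that $\binom w0$ has the form $v'b$. Its dimension is $\sigma_1=\sigma-\sigma_2$.

Fix $w\in\mathcal E$ and let $(u,v)$ range over $\Lambda'$. The second implication in (10) gives $Cw=0$. The first then shows that $Vw$ is annihilated by every $aU'$. So $vw$ ranges over a space of dimension at most
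$$\min\{\sigma_2,\ j-\rho_2\}=\sigma_2-\tau,\qquad\tau=(\rho_2+\sigma_2-j)^+\le j.$$
For any other $w\in K^l$, the vector $vw$ ranges over a space of dimension at most $\sigma$. Evaluating $v$ on a basis that extends a basis of $\mathcal E$ gives
$$\beta-2m\le\sigma_1(\sigma_2-\tau)+(l-\sigma_1)\sigma=l\sigma_2+\sigma_1(l-\tau-\sigma_1)\le l\sigma_2+\frac{(l-\tau)^2}4.$$
By transposition, the same bound holds for $\alpha$ with $\rho_2$ in place of $\sigma_2$. Therefore
$$\alpha+\beta-4m\le l(j+\tau)+\frac{(l-\tau)^2}2=lj+\frac{l^2+\tau^2}2\le\frac{m^2}2.\qquad∎$$

Now take a rational code, and work over the field $K$ of rational functions in all matrix entries. Let $L_1,L_2$ be the Jacobians of $g_1,g_2$, and let $\phi',\phi''$ be the formal derivatives of $\phi$ at $g_1+g_2$. Differentiating (1) gives, for $n$-tuples of directions $u,v$,
$$\phi'(L_1u)=(u_t\mathbf B_t)_t,\qquad\phi'(L_2v)=(\mathbf A_tv_t)_t,\qquad\phi''(L_1u,L_2v)=(u_tv_t)_t.$$
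The last identity shows that $L_1$ and $L_2$ are injective. Hence the space
$$\mathcal L=\{(u,v):L_1u=L_2v\}$$
projects injectively onto each factor, and $\dim\mathcal L\ge2nml-N$.

On $\mathcal L$, the first two identities give $u_t\mathbf B_t=\mathbf A_tv_t$, and the symmetry of $\phi''$ gives $u_tv_t'=u_t'v_t$. The $t$-th component of $\mathcal L$, enlarged by $(\mathbf A_t,\mathbf B_t)$, thus satisfies the lemma. If its projections have dimensions $\alpha_t,\beta_t$, then
$$2(2nml-N)\le2\dim\mathcal L\le\sum_t(\alpha_t+\beta_t).$$
The lemma gives both stated bounds. For twice continuously differentiable real maps, use the same argument with $K=\mathbb R$ at a point where every $\mathbf A_t\mathbf B_t$ has maximal rank.

### E. Proof of Proposition 4

Here logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on $m$, $\kappa$ and the densities. We use the Remez inequality of [21]: if $f\ne0$ is a real polynomial of degree at most $s$ on a box $\mathcal B\subset\mathbb R^d$, then
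$$\operatorname{vol}\{x\in\mathcal B:|f(x)|\le t\sup_{\mathcal B}|f|\}\le4d\,t^{1/s}\operatorname{vol}\mathcal B.\tag{11}$$
In particular, $|f|/\sup_{\mathcal B}|f|$ has a bounded negative moment of order $1/(2s)$.

**Encoding.** Fix $0<\epsilon<1$, and set $h=P^{-(1-\epsilon)\kappa/(6m^2)}$. Round each matrix down to a shifted grid of mesh $h$:
$$\mathbf A=\mathbf A_0+hU,\qquad\mathbf B=\mathbf B_0+hV,\qquad U,V\in[0,1)^{m\times m}.$$
Under a uniformly random shift, $U$ is uniform and independent of $\mathbf A$, so $\mathbf A_0$ has a bounded density. Applying (11) to the determinant, we can fix a shift with $\mathbb E\|\mathbf A_0^{-1}\|^\theta\le C$, where $\theta=1/(2m)$. Do the same for $\mathbf B_0$. The sources form the integer matrices
$$S_1=\lfloor\mathbf A_0^{-1}U/h\rfloor,\qquad S_2=\lfloor V\mathbf B_0^{-1}/h\rfloor.$$
A source replaces $S_i$ by zero if its inverse matrix has norm above $h^{-4/\theta}$. This has probability $O(h^4)$.

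The matrix $\lfloor h(S_1+S_2)\rfloor$ has a bounded moment of order $\theta$, hence bounded entropy. Therefore
$$H(\mathbf A_0,\mathbf B_0,S_1+S_2)\le3m^2\log(1/h)+C=\tfrac12(1-\epsilon)\kappa\log P+C.\tag{12}$$

Choose a prime $p$ between $\sqrt P/(2\log P)$ and $\sqrt P/\log P$. Send $s\in\{0,\dots,p-1\}$ with amplitude $s\log P$. The receiver divides by $\log P$, rounds, and reduces modulo $p$. This creates an additive-noise adder channel over $\mathbb F_p$ with capacity $(\frac12-o(1))\log P$.

After a fixed offset, the entries of $S_1,S_2$ have $O(1)$ digits in base $\lfloor p/2\rfloor$. Their digitwise sums do not wrap modulo $p$. These sums determine $S_1+S_2$, and are determined by it and $O(1)$ carry bits. Placing descriptions of $\mathbf A_0$ and $\mathbf B_0$ in separate coordinates gives an $\mathbb F_p$-vector sum whose entropy obeys (12).

**Decoding.** An i.i.d. sum can be decoded reliably over this channel if its entropy is less than $\kappa$ times the capacity, by a common linear source code followed by a common linear channel code [4]. For large $P$, (12) ensures this. The receiver outputs
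$$\mathbf A_0\big(I+h^2(S_1+S_2)\big)\mathbf B_0,$$
with entries clipped to $[0,m]$. Unless a replacement occurred, the unclipped value equals
$$\mathbf A_0\mathbf B_0+h(U\mathbf B_0+\mathbf A_0V)+O(h^2)=\mathbf A\mathbf B+O(h^2).$$
As $n\to\infty$, the distortion is $O(h^4)$. Letting $\epsilon\to0$ proves the upper bound.

**Converse.** Suppose a code has distortion at most $h^4$, where $1/h$ is a positive integer. We prove that
$$h^{3m^2-m}\ge c\,(1+P)^{-\kappa/2}.\tag{13}$$
This excludes zero distortion. For distortion $\delta\in(0,1]$, the choice $1/h=\lfloor\delta^{-1/4}\rfloor$ has $h^4\le16\delta$, so (13) gives the proposition. The argument follows Appendix A, with localized oscillations in place of representations.

*Step 1: An accurate decoder produces a large correlation.* Fix a smooth $\eta\ge0$ supported in $[-1,1]^{m\times m}$ with $\int\eta^2=1$. Let $\nu$ be the law of a matrix with independent triangular entries on $[-1,1]$. Its characteristic function is nonnegative. For $\omega=(M,J)$, put
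$$\psi_\omega(D)=\eta\Big(\frac{D-M}h\Big)\,e\Big(\frac{\operatorname{tr}JD}{h^2}\Big),\qquad d\omega=h^{-m^2}dM\,\nu(dJ).$$
The kernel
$$K(D-D')=\int\psi_\omega(D)\overline{\psi_\omega(D')}\,d\omega$$
is the autocorrelation of $\eta$ at $(D-D')/h$ times the characteristic function of $\nu$ at $(D-D')/h^2$. Hence $K\ge0$, $K(0)=1$, and $K(x)\ge1/2$ for $\|x\|\le ch^2$. For a standard Gaussian matrix $\mathbf G$, it follows that
$$\mathbb E\,K(x-h^2\mathbf G)\ge c\exp(-\|x\|^2/h^4).$$

Let $w(y)=\exp(-\|y\|^2/(2+8P))$, and let $\mathbf G_1,\dots,\mathbf G_n$ be independent of each other and of everything else. Since $\mathbb E\|Y\|^2\le N(1+4P)$, Jensen's inequality gives a constant $c_1>0$ with
$$\mathbb E\Big[w(Y)\prod_tK(\mathbf D_t-\hat{\mathbf D}_t-h^2\mathbf G_t)\Big]\ge c_1^n.$$
For $n$-tuples $\omega$, use the product functions $\psi_\omega$ and the product measure. The last inequality becomes
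$$\int\mathbb E\big[\psi_\omega(\mathbf D^n)\overline{F_\omega(Y)}\big]\,d\omega\ge c_1^n,\tag{14}$$
where $F_\omega(y)=w(y)\,\mathbb E_{\mathbf G}\,\psi_\omega(\hat{\mathbf D}^n(y)+h^2\mathbf G^n)$. These functions satisfy
$$|F_\omega(y)|\le C^n,\qquad\int|F_\omega(y)|^2d\omega\le w(y)^2.$$

*Step 2: Degenerate tests contribute little.* Define the nonzero polynomial
$$\Phi(M,J)=\det J\cdot\det\big[e_1,\ (MJ)e_1,\ \dots,\ (MJ)^{m-1}e_1\big].$$
Call $\omega$ *degenerate* if $\prod_t|\Phi(\omega_t)|<\tau^n$. By the support of $\eta$, the degenerate part of (14) has absolute value at most
$$C^n\,\mathbb P\Big(\prod_t|\Phi(\mathbf A_t\mathbf B_t+hU_t,J_t)|<\tau^n\Big).$$
Here the $U_t$ are uniform on $[-1,1]^{m\times m}$, the $J_t$ have law $\nu$, and all variables are independent.

The polynomial $(A,B,U,J)\mapsto\Phi(AB+hU,J)$ has bounded degree. Setting $U=0$ shows that its supremum is bounded below uniformly in $h$. By (11) and the bounded densities, it has a negative moment of some order $\theta'>0$ that is bounded uniformly in $h$. Markov's inequality bounds the degenerate part by $(C\tau^{\theta'})^n$. Fix a constant $\tau>0$ that makes this at most $c_1^n/2$.

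*Step 3: The additive channel separates the encoders.* Let $\varphi$ be the density of $W$, and define
$$\mu_\omega(y)=\mathbb E[\psi_\omega(\mathbf D^n)\varphi(y-x_1-x_2)].$$
Applying Cauchy–Schwarz to the rest of (14) gives
$$\frac{c_1^{2n}}4\le\|w\|^2\int_{\text{nondegenerate}}\|\mu_\omega\|^2\,d\omega.\tag{15}$$
The Fourier transform of $\mu_\omega$ at $\xi$ is $\hat\varphi(\xi)\,\mathcal I_\omega(a_\xi,b_\xi)$, where
$$\mathcal I_\omega(a,b)=\iint a(A^n)\,b(B^n)\,\psi_\omega\big((A_tB_t)_t\big)\,dA^n\,dB^n,$$
with integration over the unit cubes. The function $a_\xi$ is the source density times $e(-\xi\cdot x_1)$, and similarly for $b_\xi$. Both are bounded by $C^n$.

Steps 4 and 5 prove that, for $s=3m^2+1$ and all $|a|,|b|\le1$,
$$\int|\mathcal I_\omega(a,b)|^2\prod_t|\Phi(\omega_t)|^s\,d\omega\le\big(Ch^{3m^2-m}\big)^n.\tag{16}$$
The weight in (16) is at least $\tau^{sn}$ on nondegenerate tuples. Also,
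$$\|w\|^2\|\varphi\|^2=\big((1+4P)/4\big)^{N/2}\le(1+P)^{\kappa n/2}.$$
Plancherel's theorem, (15) and (16) therefore give
$$c_1^{2n}/4\le(1+P)^{\kappa n/2}\big(Ch^{3m^2-m}\big)^n.$$
Taking $n$-th roots proves (13).

*Step 4: Reduction of (16) to a count.* Consider first one realization. Write $A=A_0+hu$ and $B=B_0+hv$, where $A_0,B_0$ lie in the grid $(h\mathbb Z\cap[0,1))^{m\times m}$ and $u,v\in[0,1)^{m\times m}$. Then
$$\frac{\operatorname{tr}JAB}{h^2}=\frac{\operatorname{tr}JA_0B_0}{h^2}+\frac{\operatorname{tr}B_0Ju}h+\frac{\operatorname{tr}JA_0v}h+\operatorname{tr}Juv.$$
Put $\alpha=\lfloor B_0J/h\rfloor$ and $\beta=\lfloor JA_0/h\rfloor$. We obtain
$$\psi_\omega(AB)=e(\operatorname{tr}\alpha u)\,e(\operatorname{tr}\beta v)\,f(u,v),$$
where each derivative of $f$ is bounded on $[-1,2]^{2m^2}$, uniformly in $h,\omega,A_0,B_0$. On the unit cube, $f$ vanishes unless $\|A_0B_0-M\|\le C_0h$ for a fixed constant $C_0$. Call such a pair $(A_0,B_0)$ *incident* to $\omega$.

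Multiply $f$ by a fixed smooth cutoff that equals one on the unit cube and is supported in $(-1,2)^{2m^2}$. A Fourier series of period 3 gives, on the unit cube,
$$f(u,v)=\sum_{r,r'}c_{r,r'}\,e\big(\operatorname{tr}(ru+r'v)/3\big),\qquad|c_{r,r'}|\le\bar c_{r,r'},\qquad\sum_{r,r'}\bar c_{r,r'}\le C.$$
The indices are integer matrices, and $\bar c$ does not depend on $h,\omega,A_0,B_0$.

Now let all variables be $n$-tuples, with traces summed and coefficients multiplied over $t$. The functions $a,b$ need not factor over $t$. Define
$$\hat a_r(A_0,\alpha)=\int a(A_0+hu)\,e\big(\operatorname{tr}((\alpha+r/3)u)\big)\,du,$$
and define $\hat b_{r'}$ likewise. Parseval's identity on each grid cell gives
$$\sum_{A_0,\alpha}|\hat a_r(A_0,\alpha)|^2\le h^{-m^2n},\qquad\sum_{B_0,\beta}|\hat b_{r'}(B_0,\beta)|^2\le h^{-m^2n}.\tag{17}$$
The expansion shows that $|\mathcal I_\omega(a,b)|\le h^{2m^2n}\sum_{r,r'}\bar c_{r,r'}\,\Sigma_{r,r'}(\omega)$, where $\sum\bar c_{r,r'}\le C^n$ and
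$$\Sigma_{r,r'}(\omega)=\sum_{(A_0,B_0)\text{ incident}}\big|\hat a_r(A_0,\lfloor B_0J/h\rfloor)\big|\,\big|\hat b_{r'}(B_0,\lfloor JA_0/h\rfloor)\big|.$$
By Cauchy–Schwarz, with two incident pairs $(A_0,B_0)$ and $(A_0',B_0')$,
$$\Sigma_{r,r'}(\omega)^2\le\sum_{(A_0,B_0),\,(A_0',B_0')}\big|\hat a_r(A_0,\lfloor B_0J/h\rfloor)\big|^2\,\big|\hat b_{r'}(B_0',\lfloor JA_0'/h\rfloor)\big|^2.\tag{18}$$

For one realization, fix $(A_0,\alpha,B_0',\beta)$. Let $\mathcal N(\omega)$ count the pairs $(B_0,A_0')$ for which both incidences hold and
$$\lfloor B_0J/h\rfloor=\alpha,\qquad\lfloor JA_0'/h\rfloor=\beta.\tag{19}$$
Let $\mathcal M$ be the supremum of $\int\mathcal N(\omega)|\Phi(\omega)|^s\,d\omega$ over the four fixed matrices.

Integrate (18) against the weight in (16), grouping terms by $(A_0,\alpha,B_0',\beta)$. The count and the measure factor over the realizations. By (17), the result is at most $h^{-2m^2n}\mathcal M^n$. Minkowski's inequality over $r,r'$ then bounds the left side of (16) by $(Ch^{2m^2}\mathcal M)^n$. It remains to show that
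$$\mathcal M\le Ch^{m^2-m}.\tag{20}$$

*Step 5: The count.* Let $\Omega_j$ be the set of $\omega=(M,J)$ with $J\in[-1,1]^{m\times m}$, $\mathcal N(\omega)>0$ and $2^{-j}\le|\Phi(\omega)|<2^{1-j}$. On these sets $M$ and $J$ are bounded, so only $j\ge-C$ occurs. On $\Omega_j$, both matrices whose determinants define $\Phi$ have inverses of norm at most $C2^j$.

Fix a $J$ that occurs in $\Omega_j$. Conditions (19) confine each of $B_0$ and $A_0'$ to a set of diameter $C2^jh$. This leaves at most $C2^{2jm^2}$ grid pairs. For each pair, incidence confines $M$ to a set of measure at most $C$ under $h^{-m^2}dM$.

We next bound the measure of the possible $J$. Whenever $\mathcal N(M,J)>0$, the two incidences and (19) give
$$MJ=hA_0\alpha+O(h),\qquad JM=h\beta B_0'+O(h).$$
Both products are thus fixed up to $O(h)$. Choose $(M_*,J_*)\in\Omega_j$, and put $X=M_*J_*$ and $X'=J_*M_*$. Every $(M,J)\in\Omega_j$ satisfies
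$$JX=JMJ+O(h)=X'J+O(h).$$
Iterating,
$$JX^ie_1=(X')^iJe_1+O(h),\qquad0\le i<m.$$
The matrix $[e_1,Xe_1,\dots,X^{m-1}e_1]$ has an inverse of norm at most $C2^j$. So $J$ lies within $C2^jh$ of a fixed linear function of its first column. The possible $J$ therefore have $\nu$-measure at most $C(2^jh)^{m^2-m}$.

Combining these estimates,
$$\int_{\Omega_j}\mathcal N\,|\Phi|^s\,d\omega\le C\,2^{-js}\,2^{3jm^2}\,h^{m^2-m}=C\,2^{-j}h^{m^2-m}.$$
Summing over $j\ge-C$ proves (20), and with it (16) and the proposition.

## References

[1] D. Malak, "Distributed structured matrix multiplication," arXiv:2405.02904, 2024.

[2] D. Malak, "Structured codes for distributed matrix multiplication," arXiv:2501.00371, 2025.

[3] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

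[5] D. Krithivasan and S. S. Pradhan, "Distributed source coding using abelian group codes: A new achievable rate-distortion region," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] S. Winograd, "A new algorithm for inner product," *IEEE Trans. Comput.*, vol. C-17, 1968.

[8] M. Goldenbaum, H. Boche, and S. Stańczak, "Nomographic functions: Efficient computation in clustered Gaussian sensor networks," *IEEE Trans. Wireless Commun.*, vol. 14, 2015.

[9] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

[10] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

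[11] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536, 2026.

[12] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[13] X. Cai and M. Zhu, "Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion," arXiv:2611.02684, 2026.

[14] W. T. Gowers, "Quasirandom groups," *Combin. Probab. Comput.*, vol. 17, 2008.

[15] L. Babai, N. Nikolov, and L. Pyber, "Product growth and mixing in finite groups," in *Proc. ACM-SIAM SODA*, 2008.

[16] C. Moore and A. Russell, "Approximate representations, approximate homomorphisms, and low-dimensional embeddings of groups," *SIAM J. Discrete Math.*, vol. 29, 2015.

[17] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[18] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

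[19] N. Jacobson, "Schur's theorems on commutative matrices," *Bull. Amer. Math. Soc.*, vol. 50, 1944.

[20] A. Córdoba and C. Fefferman, "Wave packets and Fourier integral operators," *Comm. Partial Differential Equations*, vol. 3, 1978.

[21] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, vol. 7, 1973.
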